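\documentclass[a4paper,10pt]{article}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Transparency: A Dichotomy for the Direct Optimization of IR Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rankers are often trained by smoothing an information retrieval (IR) metric and following its gradient. Many such procedures see the data only through the average value that the metric assigns to randomized rankers. We determine, for every metric, whether this information is enough to learn a noise-free linear ranker with margin $\gamma$. There are only two cases, and a finite linear-algebraic test decides between them. Either a quasi-polynomial number of approximate evaluations of the metric suffices, or every architecture and optimizer needs $\exp(\gamma^{-\Omega(1)})$ steps or exponential precision. Precision at $K$ and NDCG fall in the hard case. Mean average precision (MAP) and reciprocal rank fall in the easy case as soon as lists have three documents, at a cost polynomial in the list length. When relevance is a threshold on the score, MAP can be optimized at polynomial cost while NDCG remains exponentially hard. The positive results come from a boosting procedure that only moves orthogonally to its current prediction.
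\end{abstract}

\section{Introduction}

IR metrics depend on the scores of a model only through a ranking, so their gradients are useless for training. Two remedies are in common use. One minimizes a convex \textit{surrogate loss}. The other, \textit{direct optimization}, maximizes a smoothed version of the metric itself \cite{Taylor,Qin,Stoch,Oosterhuis}.

Thonet et al.\ \cite{SmoothI} argue for the second remedy, in part because mean average precision (MAP) has no convex and consistent score-based surrogate \cite{Cal12,Cal20}. They build smooth rank indicators, SmoothI, whose error decays exponentially with an inverse temperature, and they ask empirically which metric is the best one to train on. Their guarantee leaves a prior question open. Suppose that the approximation is faithful and that the model and the optimizer are unrestricted. \emph{Does the metric tell the learner enough to find a good ranker?}

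We study this question on data that a linear scorer ranks perfectly with margin $\gamma$. A pairwise surrogate solves such problems at polynomial cost, so any difficulty is due to the training signal. For two documents the question concerns correlational statistical queries, for which a superpolynomial lower bound is known \cite{Feldman11}. Longer lists turn out to behave quite differently. We make three contributions:
\begin{itemize}
\item We prove a dichotomy for all metrics, including truncated and graded ones (Th.~\ref{th:main}). The cost of direct optimization is at most quasi-polynomial in $1/\gamma$ if the metric passes a finite test, which we call \textit{transparency}. Otherwise it is exponential in a power of $1/\gamma$.
\item We show that, for $N\ge3$ documents in dimension $d$, values of MAP or of reciprocal rank yield a linear ranker with regret $\epsilon$ at cost $\poly(N,d,1/\epsilon)\,\gamma^{-O(\log(1/\gamma))}$. The cost is polynomial if relevance is a threshold on the score (Th.~\ref{th:map}).
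\item We classify the standard metrics (Corollary~\ref{cor:class}). NDCG costs $\exp(\Omega(\gamma^{-1/2}))$, even in the threshold case. MAP can therefore be an exponentially better training signal than NDCG, \emph{even when the goal is NDCG}. This reverses the situation for convex surrogates, which exist for NDCG \cite{Ravikumar} and not for MAP.
\end{itemize}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} proves the dichotomy and Section~\ref{sec:ir} applies it to IR metrics. Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:concl} discusses the limits of the results.

\section{Preliminaries}\label{sec:prelim}

A list consists of features $X=(x_1,\dots,x_N)$, with $x_j\in\R^d$ and $\|x_j\|\le 1/2$, and a relevance vector $Y$, called its \textit{label}, in a finite set $\Y\subset\R^N$. A ranking $\sigma$ puts document $\sigma(r)$ at rank $r$. It \textit{sorts} $y$ if $y_{\sigma(1)}\ge\dots\ge y_{\sigma(N)}$, and $\Y_\sigma$ is the set of labels that it sorts. A \textit{metric} is any function $M(\sigma,y)\in[0,1]$ such that each ranking that sorts $y$ is optimal for $y$, that is, maximizes $M(\cdot,y)$. We regard $N$ and $\Y$ as part of $M$.

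For binary labels with $|y|$ relevant documents, the standard examples are
\[
\text{P@}K=\frac1K\sum_{r\le K}y_{\sigma(r)},\qquad
\text{NDCG@}K=\frac1{N_K(y)}\sum_{r\le K}\frac{y_{\sigma(r)}}{\log_2(r+1)},\qquad
\text{AP}=\frac1{|y|}\sum_{l\le r\le N}\frac{y_{\sigma(l)}y_{\sigma(r)}}{r},
\]
and the reciprocal rank RR of the first relevant document. Here $N_K(y)$ normalizes the maximum to $1$, all metrics are $0$ at $y=0$, and we assume $K<N$ for P@$K$. MAP is the expectation of AP. For graded labels in $[0,1)$, the expected reciprocal rank \cite{Chapelle} is $\text{ERR}=\sum_r r^{-1}y_{\sigma(r)}\prod_{l<r}(1-y_{\sigma(l)})$.

Throughout, $\gamma,\epsilon\in(0,1/2]$. A distribution of $(X,Y)$ has \textit{margin} $\gamma$ if, for some unknown unit vector $w$, almost surely
\[
Y_i>Y_j\ \Longrightarrow\ \ip{w}{x_i-x_j}\ge\gamma .
\]
For binary labels, it satisfies the \textit{threshold condition} if moreover $(2Y_j-1)\ip w{x_j}\ge\gamma$ for all $j$. A \textit{ranker} $h$ maps $X$ to a possibly random ranking. Its \textit{regret} is $\E[\max_\sigma M(\sigma,Y)-M(h(X),Y)]$.

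Let $\bar M(y)$ be the average of $M(\sigma,y)$ over all rankings. The \textit{profile} of $y$ is
\[
m(y)=\frac1{N!}\big(M(\sigma,y)-\bar M(y)\big)_\sigma .
\]
It has norm at most $1$ and lies in the space $H\subset\R^{N!}$ of vectors with zero sum. For $c\in\R^\Y$ we write $m(c)=\sum_yc_y\,m(y)$.

\begin{definition}\label{def:calls}
A \emph{value call} submits a ranker $h$ and receives $\E\,M(h(X),Y)$. A \emph{gradient call} submits a matrix-valued function $G$, with any number of rows and operator norm at most $1$, and receives $\E[G(X)m(Y)]$. Each answer may carry an arbitrary error of Euclidean norm at most $\tau$. An algorithm \emph{reaches regret $\epsilon$ at cost $B$} if, with at most $B$ adaptive calls and $\tau=1/B$, it outputs a ranker of regret at most $\epsilon$ with probability at least $2/3$, for every distribution with margin $\gamma$.
\end{definition}

Gradient calls capture, up to scale, the gradient of any objective $\E\sum_\sigma a_\sigma(\theta,X)M(\sigma,Y)$ with $\sum_\sigma a_\sigma=1$, since the vectors $\nabla_\theta a_\sigma$ sum to zero. This includes the expected metric of any random ranking, for any architecture and temperature.

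They also capture the SmoothI objective $\frac1K\E\sum_{r\le K}\sum_jY_jI^{r,\alpha}_j$ for P@$K$, with or without its stop-gradient operator. Indeed, the smooth indicators satisfy $\sum_jI_j^{r,\alpha}=1$, so the gradient is a combination of differences $Y_i-Y_j$. Each of these is $K$ times the effect on P@$K$ of swapping $i$ and $j$ at ranks $K$ and $K+1$. The same reasoning applies to NDCG when indicators are applied linearly to the gains, as in \cite{NeuralNDCG}.

As a baseline we recall the perceptron argument \cite{Novikoff,BFKV}. For a weight $\lambda(y)\in[1/N,1]$, let
\begin{equation}\label{eq:g}
g(v)=\sum_{i,j}\E\big[\lambda(Y)\,\one\{Y_i>Y_j\}\,\one\{\ip v{x_i-x_j}\le0\}\,(x_i-x_j)\big].
\end{equation}
Then $-g(v)$ is a subgradient of a convex pairwise loss.

\begin{lemma}\label{lem:perc}
At most $4/\gamma^2+1$ evaluations of $g$, each with error at most $\zeta=\gamma^2\epsilon/(8N)$, yield a vector $v$ such that ranking by $\ip v{x_j}$ sorts $Y$ with probability at least $1-\epsilon$.
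\end{lemma}
\begin{proof}
Let $\mu(v)$ be the sum in Eq.~\ref{eq:g} without the factor $x_i-x_j$. Then $\|g\|\le\mu$, $\ip wg\ge\gamma\mu$ and $\ip vg\le0$, and $v$ fails to sort $Y$ with probability at most $N\mu$.

Start at $v=0$. Project each estimate $\hat g$ onto $\{u:\ip vu\le0\}$, which does not increase its error. If $\|\hat g\|\le\gamma\epsilon/(2N)$, stop: in this case $\mu\le\epsilon/N$. Otherwise $\ip w{\hat g}\ge\gamma\|\hat g\|-2\zeta\ge\gamma\|\hat g\|/2$, and we add $\hat g/\|\hat g\|$ to $v$. After $t$ updates, $t\gamma/2\le\ip wv\le\|v\|\le\sqrt t$.
\end{proof}

\section{Transparent and Opaque Metrics}\label{sec:main}

A learner may be unable to detect a mistake if the label responsible for it looks, through the metric, like a combination of labels that it already expects. The next definition iterates this idea. Call $c\in\R^\Y$ a \textit{sortable mixture} if it is nonzero, nonnegative and supported on $\Y_\pi$ for some ranking $\pi$. For $Z\subseteq\Y$, let $L(Z)$ be the linear span of $\{m(y):y\in Z\}$.

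\begin{definition}\label{def:obs}
An \emph{obstruction of length $r$} is a sequence of sortable mixtures $c^0,\dots,c^r$ such that
\[
m(c^k)\in L(\supp c^0\cup\dots\cup\supp c^{k-1})\qquad\text{for }1\le k\le r,
\]
and no ranking is optimal for all the labels in $\supp c^0\cup\dots\cup\supp c^r$. A metric is \emph{opaque} if it has an obstruction, and \emph{transparent} otherwise.
\end{definition}

An obstruction necessarily has $r\ge1$. Transparency can be decided by finitely many linear programs, as follows. For each $\sigma$, start from $Z=\Y_\sigma$. As long as some sortable mixture $c$ has $m(c)\in L(Z)$ and $\supp c\not\subseteq Z$, add $\supp c$ to $Z$. Call the result $Z_\sigma$. If no ranking is optimal for all of $Z_\sigma$, this process has produced an obstruction. Conversely, an obstruction with $\supp c^0\subseteq\Y_\sigma$ stays inside $Z_\sigma$, by induction. Hence $M$ is transparent if and only if each $Z_\sigma$ has a common optimal ranking.

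Our main theorem says that this test determines the cost of direct optimization.

\begin{theorem}\label{th:main}
Let $M$ be a metric. The following hold with constants $c,C>0$ that depend only on $M$ and, in (ii), on $r$.
\begin{enumerate}
\item[(i)] If $M$ is transparent, value calls reach regret $\epsilon$ at cost $\exp\big(C\log^4\frac1{\gamma\epsilon}\big)$, in every dimension.
\item[(ii)] If $M$ has an obstruction of length $r$ and $\gamma\le c$, reaching regret $c\sqrt\gamma$ costs at least $\exp(c\,\gamma^{-1/(2r)})$. This holds in a dimension $d\le C/\gamma$, even if both value and gradient calls are allowed.
\end{enumerate}
\end{theorem}

We prove (i) in Sections~\ref{sec:boost} and~\ref{sec:upper}, and (ii) in Section~\ref{sec:lower}.

\subsection{Orthogonal Boosting}\label{sec:boost}

Put $x_0=0$. A function of $X$ is \textit{admissible of degree $n$} if it is a polynomial of degree at most $n$ in the gaps $\ip w{x_i-x_j}$, $0\le i,j\le N$, whose coefficients have absolute values summing to at most $1$. The learner cannot evaluate these functions, since it does not know $w$.

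We first build admissible weights that concentrate on the correct rankings. They can be viewed as unnormalized smooth indicators of rankings, and they rely on Newman's approximation of the sign function \cite{Newman,BRS}.

\begin{lemma}\label{lem:newman}
Let $J=\lceil\log_2(1/\gamma)\rceil$, let $k\ge1$ be an integer, and let $\omega_k=2^{-kN^2(J+2)^2}$. There are admissible functions $W^k_\pi\in[0,1]$ of degree $kN^2(J+1)$, one per ranking, with the following property almost surely. If numbers $z_\pi\in[-1,1]$ satisfy $z_\pi\ge\kappa\ge2N!\,9^{-k}$ for every $\pi$ that sorts $Y$, then
\[
\sum_\pi W^k_\pi(X)\,z_\pi\ge\kappa\,\omega_k/2 .
\]
\end{lemma}
\begin{proof}
Define
\[
A(t)=\prod_{l=0}^J\Big(\frac{t+2^{-l}}2\Big)^{2k},\qquad
W^k_\pi(X)=\prod_{r<r'}A\big(\ip w{x_{\pi(r)}-x_{\pi(r')}}\big).
\]
The coefficients of each linear factor are positive and sum to at most $1$, so $W^k_\pi$ is admissible and lies in $[0,1]$. For $t\ge0$ we have $A(t)\ge A(-t)$ and $A(t)\ge2^{-k(J+1)(J+2)}$. For $t\in[\gamma,1]$, some $l\le J$ satisfies $2^{-l}\le t\le2^{1-l}$. Then $|t-2^{-l}|\le(t+2^{-l})/3$, which gives $A(-t)\le9^{-k}A(t)$.

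Let $\pi^*$ sort the scores $\ip w{x_j}$. It sorts $Y$, and $W^k_{\pi^*}\ge\omega_k$. A ranking $\pi$ that does not sort $Y$ inverts a gap of size at least $\gamma$, so $W^k_\pi\le9^{-k}W^k_{\pi^*}$. The sum is therefore at least $W^k_{\pi^*}(\kappa-N!\,9^{-k})$.
\end{proof}

Ordinary boosting reweights the examples on which it errs, and value calls do not provide that operation. We maintain a vector $e(X)$ instead, and only add vectors orthogonal to it. Its norm then grows like the square root of the number of steps, while its correlation with the target grows linearly.

\begin{lemma}\label{lem:boost}
Let $V$ be a random vector in a Euclidean space, jointly distributed with $X$, with $\|V\|\le1$. Let $q_1,\dots,q_b$ be known maps from this space to its unit ball such that $\ip{q_a(e)}e=0$ for all $e$. Let $\eta,\delta\in(0,1)$ and $\theta=\eta/(4(2N+2)^n)$. Suppose that $\E\ip{q(X)}V$ can be estimated within $\theta$ for any $q$ with $\|q\|\le1$. Then $\poly(b,1/\theta,\log(1/\delta))$ estimates yield, with probability at least $1-\delta$, a function $e(X)$ such that
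\begin{equation}\label{eq:stat}
\big|\E\big[P(X)\,\ip{q_a(e(X))}V\big]\big|\le\eta\qquad\text{for all $a$ and all admissible $P$ of degree $n$.}
\end{equation}
\end{lemma}
\begin{proof}
Draw a \textit{random feature} as follows. Choose $\ell$ uniformly in $\{0,\dots,n\}$, choose $\ell$ differences $z_l=x_{i_l}-x_{j_l}$ with uniform indices, and choose standard Gaussian vectors $g_1,\dots,g_\ell$. Set
\[
\phi(X)=\prod_{l\le\ell}\|z_l\|\sign\ip{g_l}{z_l}\in[-1,1].
\]
For a random variable $F$ with $|F|\le1$, write $\hat F(\phi)=\E[\phi(X)F]$.

We have $\ip wz=\sqrt{\pi/2}\;\E_g[\ip wg\,\|z\|\sign\ip gz]$ and $\E_g\ip wg^2=1$. For fixed $\ell$ and fixed indices, the Cauchy--Schwarz inequality thus gives
\[
\Big(\E\Big[F\prod_{l\le\ell}\ip w{z_l}\Big]\Big)^2\le2^n\,\E_{g_1,\dots,g_\ell}\hat F(\phi)^2 .
\]
Each choice of $\ell$ and indices has probability at least $(2(N+1)^2)^{-n}$. Consequently, for every admissible $P$ of degree $n$,
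\begin{equation}\label{eq:rf}
(\E[PF])^2\le(2N+2)^{2n}\,\E_\phi\hat F(\phi)^2 .
\end{equation}

The algorithm starts at $e_0=0$. In round $t$, let $F_a=\ip{q_a(e_t(X))}V$. Draw $\lceil\theta^{-2}\ln(2/(\theta^2\delta))\rceil$ fresh features and estimate $\hat F_a(\phi)$ for each of them and each $a$. If some estimate has absolute value at least $2\theta$, use its sign to set
\[
e_{t+1}(X)=e_t(X)\pm\phi(X)\,q_a(e_t(X)).
\]
Otherwise output $e_t$. Orthogonality gives $\|e_t(X)\|^2\le t$, and each update increases $\E\ip{e_t(X)}V$ by at least $\theta$. Hence $\theta t\le\sqrt t$, and there are at most $2\theta^{-2}$ rounds.

If Eq.~\ref{eq:stat} fails for $e_t$, then Eq.~\ref{eq:rf} gives $\E_\phi\hat F_a(\phi)^2>16\theta^2$ for some $a$. A random feature then has $|\hat F_a(\phi)|>3\theta$ with probability at least $7\theta^2$. So the algorithm stops in this round with probability at most $\theta^2\delta/2$. A union bound over the rounds completes the proof.
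\end{proof}

\subsection{Optimizing a Transparent Metric}\label{sec:upper}

\begin{proof}[Proof of Th.~\ref{th:main}(i)]
We apply Lemma~\ref{lem:boost} to $V=m(Y)$ in $H$. If $q(X)\in H$ and $\|q\|\le1$, the ranker that plays $\sigma$ with probability $(1+q_\sigma(X))/N!$ has value $\E\bar M(Y)+\E\ip{q(X)}V$. Each estimate therefore takes two value calls, one of them with $q=0$.

\textit{Separating vectors.} Write $L_\sigma=L(Z_\sigma)$. By construction of $Z_\sigma$, the convex hull of $\{m(y):y\in\Y_\pi\setminus Z_\sigma\}$ does not meet $L_\sigma$, for any $\pi$. So there are a constant $c\in(0,1]$ and vectors $a_{\sigma\pi}$ in the unit ball of $H$ such that
\begin{equation}\label{eq:a}
a_{\sigma\pi}\perp L_\sigma,\qquad\ip{a_{\sigma\pi}}{m(y)}\ge c\quad\text{for }y\in\Y_\pi\setminus Z_\sigma .
\end{equation}
Let $b_\pi$ be the projection onto $H$ of the basis vector indexed by $\pi$. For $y\in\Y_\pi$, the number $\ip{b_\pi}{m(y)}$ is the largest coordinate of the zero-sum vector $m(y)$. After decreasing $c$,
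\begin{equation}\label{eq:b}
\ip{b_\pi}{m(y)}\ge c\quad\text{for }y\in\Y_\pi\text{ with }m(y)\ne0 .
\end{equation}

\textit{Parameters.} Choose, in this order, the least integer $k_1$, the number $\rho$, the least integer $k_2$ and the number $\eta$ such that
\[
2N!\,9^{-k_1}\le c,\qquad\rho=\frac{c\,\omega_{k_1}\epsilon}{8N!},\qquad
2N!\,9^{-k_2}\le\frac{c\rho}2,\qquad\eta=\frac{c\rho\,\omega_{k_2}\epsilon}{8N!}.
\]

\textit{Directions.} For $e\in H$ let $\bar e=e/\|e\|$, with $\bar0=0$. Call $e$ \textit{near} if $\bar e$ is within distance $\rho$ of some $L_\sigma$, and let $\sigma(e)$ be the first such ranking in a fixed order. Otherwise call $e$ \textit{far}, and let $f_\pi$ be the projection of $\bar e$ onto $L_\pi^\perp$, so that $\|f_\pi\|>\rho$. Define
\[
q_\pi(e)=a_{\sigma(e)\pi}-\ip{a_{\sigma(e)\pi}}{\bar e}\,\bar e\quad(e\text{ near}),\qquad
q'_\pi(e)=\frac\rho2\Big(b_\pi-\ip{b_\pi}{\bar e}\frac{f_\pi}{\|f_\pi\|^2}\Big)\quad(e\text{ far}),
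\]
and let each map be zero in the other case. These vectors have norm at most $1$ and are orthogonal to $e$. Run Lemma~\ref{lem:boost} with these $2N!$ maps, degree $n=k_2N^2(J+1)$ and $\delta=1/3$. Assume that Eq.~\ref{eq:stat} holds for its output $e=e(X)$.

\textit{Near lists.} Suppose that $e$ is near. The sum $\sum_\pi W^{k_1}_\pi\ip{a_{\sigma(e)\pi}}{m(Y)}$ is exactly zero if $Y\in Z_{\sigma(e)}$. Otherwise it is at least $c\,\omega_{k_1}/2$, by Eq.~\ref{eq:a} and Lemma~\ref{lem:newman}. Replacing $a_{\sigma(e)\pi}$ by $q_\pi(e)$ changes each term by at most $|\ip{a_{\sigma(e)\pi}}{\bar e}|\le\rho$. Taking expectations and using Eq.~\ref{eq:stat} and $\eta\le\rho$,
\[
\Pr[e\text{ near},\ Y\notin Z_{\sigma(e)}]\le\frac{2N!\,(\eta+\rho)}{c\,\omega_{k_1}}\le\frac\epsilon2 .
\]

\textit{Far lists.} Suppose that $e$ is far. If $\pi$ sorts $Y$, then $m(Y)\in L_\pi$, so $\ip{q'_\pi(e)}{m(Y)}=\frac\rho2\ip{b_\pi}{m(Y)}$. By Eq.~\ref{eq:b} and Lemma~\ref{lem:newman}, the sum $\sum_\pi W^{k_2}_\pi\ip{q'_\pi(e)}{m(Y)}$ is at least $c\rho\,\omega_{k_2}/4$ when $m(Y)\ne0$. It is zero when $m(Y)=0$. Hence
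\[
\Pr[e\text{ far},\ m(Y)\ne0]\le\frac{4N!\,\eta}{c\rho\,\omega_{k_2}}=\frac\epsilon2 .
\]

On near lists, output a ranking that is optimal for all of $Z_{\sigma(e)}$. One exists by transparency. On far lists, output any ranking. Outside the two events above the output is optimal for $Y$, so the regret is at most $\epsilon$.

Finally, $k_1=O(1)$ and $k_2=O(J^2+\log(1/\epsilon))$. Both $n$ and $\log(1/\eta)$ are thus $O(J^4+J^2\log(1/\epsilon))$, which gives the stated cost.
\end{proof}

\subsection{Hardness of Opaque Metrics}\label{sec:lower}

We turn an obstruction into a family of distributions indexed by hidden vectors. The only part of the expected profile that depends on these vectors will oscillate too fast to be detected. For an integer $t$, let $\psi(t)$ be the average of $e^{\mathrm i\theta t}$ over $\pi/2\le|\theta|\le\pi$. Then
\begin{equation}\label{eq:psi}
\psi(0)=1,\qquad\psi(t)=-\frac{2\sin(\pi t/2)}{\pi t}\in\Big[-\frac23,\frac23\Big]\quad(t\ne0).
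\end{equation}

\begin{lemma}\label{lem:hide}
Let $n$ be even, let $\xi$ be uniform on $\Omega=\{-1,0,1\}^n$, and let $v$ be uniform among the vectors of $\{0,1\}^n$ with $n/2$ ones. For every vector-valued $F$ on $\Omega$ with $\|F\|\le1$,
\[
\E_v\big\|\E_\xi[F(\xi)\,\psi(\ip v\xi)]\big\|\le\beta_n:=\sqrt{n+1}\,(2/3)^{n/2}.
\]
\end{lemma}
\begin{proof}
Fix $\theta$ with $\pi/2\le|\theta|\le\pi$, and use uniform measures throughout. On $\{-1,0,1\}$, the unit vectors $1$ and $a\mapsto e^{\mathrm i\theta a}$ have inner product $(1+2\cos\theta)/3\in[-1/3,1/3]$. So the operator from $L^2(\{-1,0,1\})$ to $L^2(\{0,1\})$ with kernel $e^{\mathrm i\theta ab}$ has squared norm at most $(1+1/3)/2=2/3$.

Apply its $n$-th tensor power to each coordinate of $F$. For $v$ uniform on all of $\{0,1\}^n$, this gives $\E_v\|\E_\xi[F(\xi)e^{\mathrm i\theta\ip v\xi}]\|^2\le(2/3)^n$. Conditioning on $n/2$ ones loses a factor of at most $n+1$. Take square roots and average over $\theta$.
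\end{proof}

\begin{proof}[Proof of Th.~\ref{th:main}(ii)]
Fix an obstruction $c^0,\dots,c^r$. Implied constants may depend on it. For $k\ge1$ write
\begin{equation}\label{eq:rel}
m(c^k)=\sum_{j<k}m(b^{jk}),\qquad\supp b^{jk}\subseteq\supp c^j .
\end{equation}
For $k=1,\dots,r$ in turn, multiply $c^k$ and the vectors $b^{jk}$, $j<k$, by a small positive constant. We may then assume $|b^{jk}|\le c^j/(4r)$ entrywise.

\textit{Labels.} Let $n$ be a large multiple of $4$. Take hidden vectors $v=(v_1,\dots,v_r)$, drawn independently as in Lemma~\ref{lem:hide}. For $\xi\in\Omega^r$ put $t_i=\ip{v_i}{\xi_i}$. We say that $t$ lies in \textit{cell} $j\in\{0,\dots,r\}$ if it has exactly $j$ leading zeros. Let
\[
\iota(t)=\one\{t=0\},\qquad\Delta_k=\prod_{i\le k}\iota(t_i),\qquad\Delta_k^j=\prod_{i\le k,\ i\ne j+1}\iota(t_i),
\]
and define $f(t)\in\R^\Y$ by
\[
f(t)=\Delta_rc^r+\sum_{j<r}\Big[\big(1-\psi(t_{j+1})\big)\Delta_jc^j-\big(\iota(t_{j+1})-\psi(t_{j+1})\big)\sum_{k>j}\Delta^j_kb^{jk}\Big].
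\]
Both $1-\psi$ and $\iota-\psi$ vanish at $0$, so the $j$-th bracket vanishes outside cell $j$. By Eq.~\ref{eq:psi},
\begin{equation}\label{eq:cell}
c^j/6\le f(t)\le2c^j\qquad\text{on cell }j .
\end{equation}
When we apply $m$, the terms without $\psi$ cancel by Eq.~\ref{eq:rel}, except for $m(c^0)$. Thus
\begin{equation}\label{eq:cancel}
m(f(t))=m(c^0)+\sum_{i=1}^r\psi(t_i)R_i(t),
\end{equation}
where $R_i$ has norm $O(1)$ and does not depend on $t_i$.

Let $D_v$ give the pair $(\xi,y)$ probability $3^{-nr}f_y(t)/Q$, where $Q$ is the normalizing constant. For uniform $\xi$, the law of $t$ does not depend on $v$. Hence neither $Q$ nor the law $p$ of $Y$ depends on $v$.

For uniform $\xi$ we also have $\Pr[t_i\ne0]\ge2/3$. Moreover $t_i$ is a sum of two independent copies of a symmetric variable with $n/2+1$ values, so $\Pr[t_i=0]\ge1/n$. By Eq.~\ref{eq:cell}, $Q=\Theta(1)$ and $p_y=\Omega(n^{-r})$ for each label $y$ of the obstruction. No ranking is optimal for all these labels, so
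\begin{equation}\label{eq:gap}
\E\max_\sigma M(\sigma,Y)-\max_\sigma\E\,M(\sigma,Y)=\Omega(n^{-r}).
\end{equation}

\textit{Features.} Since $c^j$ is sortable, there is $s^j\in\{1,\dots,N\}^N$ with $s^j_a-s^j_b\ge1$ whenever $y\in\supp c^j$ and $y_a>y_b$. Put $\Lambda=4Nn^2$ and define
\[
\tilde x_a=\Big(\big(s^j_a\,\xi_{j+1}\otimes\xi_{j+1}/n\big)_{j<r},\ s^r_a\Big),\qquad
\tilde w=\Big(\big(\Lambda^{r-j}\,v_{j+1}\otimes v_{j+1}/n\big)_{j<r},\ 1\Big).
\]
The score of document $a$ is
\begin{equation}\label{eq:score}
\ip{\tilde w}{\tilde x_a}=\sum_{j<r}\Lambda^{r-j}(t_{j+1}/n)^2s^j_a+s^r_a .
\end{equation}
Suppose that $Y_a>Y_b$. On cell $j<r$, the terms before the $j$-th vanish. The $j$-th contributes at least $4N\Lambda^{r-j-1}$ to the score gap between $a$ and $b$, and the later ones at most $2N\Lambda^{r-j-1}$ in absolute value. On cell $r$ the gap is at least $1$.

We have $\|\tilde x_a\|\le N\sqrt{r+1}$ and $\|\tilde w\|\le2\Lambda^r$. With $x_a=\tilde x_a/(2N\sqrt{r+1})$, the distribution $D_v$ therefore has margin $1/(4N\sqrt{r+1}\,\Lambda^r)$. Take the largest $n$ for which this is at least $\gamma$. Then $n=\Theta(\gamma^{-1/(2r)})$ and $d=rn^2+1=O(1/\gamma)$. The map $\xi\mapsto X$ does not depend on $v$.

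\textit{Answers.} Define \textit{reference answers}, which do not depend on $v$, with expectations taken over uniform $\xi$. A gradient call $G$ receives $\E_\xi[G(X)]\,m(c^0)/Q$. A value call $h$ receives
\[
\E_p\bar M(Y)+N!\;\E_\xi\ip{h(X)}{m(c^0)}/Q,
\]
where $h(X)$ is viewed as a probability vector over rankings.

By Eq.~\ref{eq:cancel}, the exact answer to a gradient call differs from the reference answer by $Q^{-1}\sum_i\E_\xi[G(X)R_i(t)\psi(t_i)]$. In the $i$-th term, condition on $(v_l,\xi_l)$ for $l\ne i$ and apply Lemma~\ref{lem:hide}. The difference has expected norm $O(\beta_n)$ over $v$. The same holds for value calls. Taking $G$ to be the identity also shows
\begin{equation}\label{eq:mp}
\|m(p)-m(c^0)/Q\|=O(\beta_n).
\end{equation}

Consider an algorithm of cost $B\le\beta_n^{-1/3}$. Fix its random choices, run it on the reference answers, and regard its output as one more value call. These calls do not depend on $v$. By Markov's inequality and a union bound, with probability $1-O(\beta_n^{1/3})$ over $v$, all the reference answers are within $\beta_n^{1/3}\le1/B$ of the exact ones. In that case the run is legitimate for $D_v$. By Eq.~\ref{eq:mp}, the output then has value at most $\max_\sigma\E M(\sigma,Y)+O(\beta_n^{1/3})$. By Eq.~\ref{eq:gap}, its regret is $\Omega(n^{-r})=\Omega(\sqrt\gamma)$.

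Let the oracle return the reference answer when it is legitimate, and the exact answer otherwise. Averaging over the random choices, there is a $v$ on which the algorithm has regret $\Omega(\sqrt\gamma)$ with probability above $1/2$. Since $\beta_n^{-1/3}=e^{\Omega(n)}$, the result follows.
\end{proof}

\section{Application to IR Metrics}\label{sec:ir}

The constants in Th.~\ref{th:main} depend on $N$. For the main transparent metrics, working with three documents at a time gives a polynomial dependence on $N$, a better exponent, and a linear output.

\begin{theorem}\label{th:map}
Let $N\ge3$. Let $M$ be AP or RR on $\{0,1\}^N$, or P@$K$ or NDCG@$K$ on lists with exactly one relevant document. With probability at least $2/3$, value calls yield a linear ranker that sorts $Y$ with probability at least $1-\epsilon$, at cost
\[
\poly(N,d,1/\epsilon)\;\gamma^{-O(\log(1/\gamma))}.
\]
Under the threshold condition the cost is $\poly(N,d,1/\epsilon,1/\gamma)$. All implied constants are absolute.
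\end{theorem}
\begin{proof}
We simulate the pairwise gradient of Eq.~\ref{eq:g}.

\textit{Observable quantities.} For rankings $\sigma,\sigma'$ and a function $|a|\le1$, two value calls estimate $\E[a(X)(M(\sigma,Y)-M(\sigma',Y))]$. It suffices to play $\sigma$ with probability $(1+a(X))/2$ and $\sigma'$ otherwise, and to compare with $a=0$.

Take distinct documents $i,j,k$. Swapping $i$ and $j$ at ranks $1,2$, and swapping them at ranks $2,3$ below $k$, change the metric by
\[
\tfrac12\lambda(y)(y_i-y_j)\qquad\text{and}\qquad\tfrac16\lambda(y)(y_i-y_j)(1\pm y_k).
\]
Here $\lambda(y)=1/\max(1,|y|)$ and the sign is $+$ for AP, while $\lambda=1$ and the sign is $-$ for RR. So $O(1)$ calls estimate, within $O(\tau)$, the correlation of $a(X)$ with each of
\begin{equation}\label{eq:obs}
\lambda(Y)(Y_i-Y_j)Y_k\qquad\text{and}\qquad\lambda(Y)(Y_i-Y_j)(1-Y_k).
\end{equation}
The same is true with one relevant document. Then $(Y_i-Y_j)Y_k=0$, and a single swap gives a constant multiple of $\lambda(Y_i-Y_j)$, with $\lambda=1/K$ for P@$K$ and $\lambda=1$ for NDCG@$K$.

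\textit{Finding the odd document of a triple.} Fix a triple $T$ and $b\in\{0,1\}$. For $l\in T$, let $E^b_l$ be the event that $l$ is the only document of $T$ with relevance $b$. Take unit vectors $(u_l)_{l\in T}$ in the plane that sum to zero, and set
\[
V=\lambda(Y)\sum_{l\in T}\one_{E^b_l}\,u_l .
\]
Because the $u_l$ sum to zero, $V$ is a fixed combination of the variables $\lambda(\one_{E^b_i}-\one_{E^b_j})$. Up to sign, these are the variables of Eq.~\ref{eq:obs}. Lemma~\ref{lem:boost} therefore applies to $V$ and the three documents of $T$.

For $e\in\R^2$, fix a unit vector $e^\perp$ orthogonal to $e$, and let $s_l=\sign\ip{e^\perp}{u_l}$, with $\sign0=1$. For a ranking $\pi$ of $T$, let $l(\pi)$ be its first document if $b=1$ and its last if $b=0$. Use the six maps $q_\pi(e)=s_{l(\pi)}e^\perp$, and the weights $W^2_\pi$ of Lemma~\ref{lem:newman} for three documents.

On $E^b_l$, every $\pi$ that sorts the labels of $T$ has $l(\pi)=l$. Lemma~\ref{lem:newman} with $z_\pi=s_{l(\pi)}s_l$ and $\kappa=1$ gives
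\[
\sum_\pi W^2_\pi\,\ip{q_\pi(e)}V\ge\frac{\omega_2}2\,|\ip{e^\perp}V| .
\]
This also holds when $V=0$. The output $e(X)$ of Lemma~\ref{lem:boost} thus satisfies $\E|\ip{e^\perp}V|\le12\eta/\omega_2$.

Let $\hat l(X)$ minimize $|\ip{e^\perp}{u_l}|$. The three lines $\R u_l$ are $60^\circ$ apart, so $|\ip{e^\perp}{u_l}|\ge1/2$ for $l\ne\hat l$. Since $\lambda\ge1/N$,
\begin{equation}\label{eq:wrong}
\Pr[E^b_l\text{ occurs for some }l\ne\hat l(X)]\le24N\eta/\omega_2 .
\end{equation}

\textit{Simulating the surrogate.} Outside the event in Eq.~\ref{eq:wrong},
\[
\lambda(Y)\one_{E^b_l}=\one\{\hat l(X)=l\}\,\ip{u_l}V\qquad\text{for all }l\in T .
\]
We can therefore estimate $\E[a(X)\lambda(Y)\one_{E^b_l}]$ within $O(\tau+N\eta/\omega_2)$, for every $|a|\le1$. Do this for all triples and both values of $b$, with $\delta=1/(3N^3)$.

For any triple containing $i$ and $j$ we have $\one\{Y_i>Y_j\}=\one_{E^1_i}+\one_{E^0_j}$. So we can estimate $g(v)$, coordinate by coordinate, within $O(N^2\sqrt d\,(\tau+N\eta/\omega_2))$. Choose $\eta=\omega_2/\poly(N,d,1/\epsilon,1/\gamma)$ and apply Lemma~\ref{lem:perc}. The weights have degree $O(\log(1/\gamma))$ and $1/\omega_2=\gamma^{-O(\log(1/\gamma))}$, which gives the first bound.

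\textit{The threshold case.} The signs $s_l$ are not all equal, because the $u_l$ span the plane and sum to zero. Let $l^*$ be the index whose sign differs from the other two. Use the maps $q_l(e)=\one\{l=l^*\}s_le^\perp$ and the admissible functions $P_l=(2b-1)\ip w{x_l}$ of degree one. On $E^b_l$, the number $s_{l^*}P_{l^*}$ has sign $s_l$ and magnitude at least $\gamma$. Hence $\sum_lP_l\ip{q_l(e)}V\ge\gamma|\ip{e^\perp}V|$, and the argument goes through with $\gamma$ in place of $\omega_2$.
\end{proof}

A ranker that sorts $Y$ is optimal for every metric. The output of Th.~\ref{th:map} therefore also has NDCG regret at most $\epsilon$. The next result shows that NDCG itself provides no comparable training signal.

\begin{corollary}\label{cor:class}
For $N\ge2$, the standard metrics are classified as follows.
\begin{center}
\upshape
\begin{tabular}{@{}llll@{}}
\toprule
&Metric&Labels&Status\\\midrule
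(a)&P@$K$, NDCG@$K$&binary&opaque\\
(b)&P@$K$, NDCG@$K$&exactly $R$ relevant documents, $0<R<N$&transparent iff $N\ne2R$\\
(c)&NDCG@$K$&one or two relevant documents&opaque\\
(d)&AP, RR&binary&transparent iff $N\ge3$\\
(e)&ERR&three or more grades, including $0$&opaque\\\bottomrule
\end{tabular}
\end{center}
In each opaque case, there is $c>0$ such that reaching regret $c\sqrt\gamma$ costs at least $\exp(c/\sqrt\gamma)$ for $\gamma\le c$. In case (a) this holds even under the threshold condition.
\end{corollary}
\begin{proof}
Every obstruction below has length one, so the cost bound follows from Th.~\ref{th:main}(ii). For P@$K$ and NDCG@$K$, the profile $m(y)$ is a positive multiple of $\Phi y$, for a fixed linear map $\Phi$. The weights of the $N$ ranks are not all equal, so the kernel of $\Phi$ consists of the constant vectors.

(a) Let $y$ be nonconstant. Then $m(\one-y)$ is a negative multiple of $m(y)\ne0$, so no ranking is optimal for both labels. The point masses at $y$ and $\one-y$ form an obstruction. In the proof of Th.~\ref{th:main}(ii) we may then use $s^0=2y-\one$ and $s^1=-s^0$. The scores of Eq.~\ref{eq:score} become $(4Nt_1^2-1)s^0$, and the threshold condition holds.

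(b) Each $\Y_\sigma$ contains a single label. Two distinct labels have parallel profiles only if they are complementary, which requires $N=2R$. If $N\ne2R$, we thus have $Z_\sigma=\Y_\sigma$. If $N=2R$, the obstruction of (a) applies.

(c) We list only the first two coordinates of each label, the others being zero. The labels $(1,0)$ and $(1,1)$ are sorted by the same ranking, and their profiles span a space containing the profile of $(0,1)$. But $(1,0)$ and $(0,1)$ require different documents at rank one.

(d) For $N=2$ we have $m(1,0)=-m(0,1)\ne0$. For $N\ge3$, an obstruction would make Th.~\ref{th:main}(ii) contradict Th.~\ref{th:map} as $\gamma\to0$.

(e) Let $0<a<b$ be grades. On labels supported on the first two documents, $m(y)$ is a linear function of $(y_1,y_2,y_1y_2)$. The labels $(a,0)$, $(a,a)$ and $(b,b)$ are sorted by the same ranking, and their vectors $(y_1,y_2,y_1y_2)$ span $\R^3$. The span of their profiles thus contains the profile of $(0,a)$. The labels $(a,0)$ and $(0,a)$ have no common optimal ranking.
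\end{proof}

Row (b) shows that the composition of training lists matters. With two relevant and two non-relevant documents, as in the text experiments of \cite{SmoothI}, NDCG is opaque. One more non-relevant document makes it transparent.

\section{Related Work}\label{sec:rel}

Smooth versions of IR metrics have been obtained from soft ranks or rank indicators \cite{Taylor,Qin,NeuralNDCG,SmoothI} and from random rankings \cite{Stoch,Oosterhuis}. The theory of surrogates asks which metrics admit convex consistent losses \cite{Ravikumar,Cal12,Cal20}. Yilmaz and Robertson \cite{Yilmaz} argued that training on a more informative metric can be better than training on the target metric. Th.~\ref{th:map} and Corollary~\ref{cor:class} give an exponential worst-case separation of this kind. We are not aware of an earlier classification of metrics by the cost of optimizing them.

Def.~\ref{def:calls} restricts the statistical query model of Kearns \cite{Kearns}. With two documents, one of them relevant, it reduces to correlational queries \cite{Bshouty}, which characterize Valiant's evolvability \cite{Valiant,Feldman08}. Feldman proved that general halfspaces are hard in that model \cite{Feldman08}, using instances with very small margins. He later showed that conjunctions, which have large margins, are also not efficiently learnable, so that boosting fails \cite{Feldman11}. At inverse polynomial error the latter bound is quasi-polynomial. Our comparison with fixed reference answers follows his method. Hiding a direction by cancelling low-order information is the idea behind \cite{DKS}, and it is combined with polynomial features in \cite{DK}. Dagan and Feldman \cite{Dagan} obtained exponential bounds for large margins against non-adaptive queries. What Th.~\ref{th:main}(ii) adds is a construction from an arbitrary obstruction, which makes the lower bound the exact converse of an algorithm.

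On the positive side, Feldman \cite{Feldman09,Feldman11} recovers efficient learning by replacing accuracy with a nonlinear loss. Our algorithms keep the metric unchanged and use the extra dimensions that longer lists provide. Newman's approximation \cite{Newman} was used for intersections of halfspaces in \cite{BRS}, and together with random projections in \cite{KS}. The termination argument in Lemma~\ref{lem:boost} is a pointwise form of the perceptron bound \cite{Novikoff}.

\section{Conclusion}\label{sec:concl}

A finite test on the profiles of a metric decides whether large-margin rankers can be learned from that metric at quasi-polynomial cost or only at exponential cost. Under binary relevance and with at least three documents, MAP and reciprocal rank pass the test, while P@$K$ and NDCG fail it.

These are worst-case results about averaged, finite-precision feedback. The lower bound does not cover learners that exploit individual examples, which can be more powerful \cite{Abbe}. It also does not cover approximations that depend on the labels through more than their profiles. The NDCG and MAP formulas of \cite{SmoothI} are nonlinear in the indicators and are in general of this kind. For an opaque metric, such an approximation can escape the bound only through the ways in which it differs from the metric. The upper bounds concern orthogonal boosting, and make no claim about gradient descent on a given network. It remains open whether transparent metrics can always be optimized at polynomial cost, even for one relevant document among three.

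\begin{thebibliography}{99}\small
\bibitem{Abbe} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021.
\bibitem{BRS} R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.}, 50(2), 1995.
\bibitem{BFKV} A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 1998.
\bibitem{Bshouty} N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. \emph{JMLR}, 2, 2002.
\bibitem{Cal20} C. Calauz\`enes and N. Usunier. On ranking via sorting by estimated expected utility. In \emph{NeurIPS}, 2020.
\bibitem{Cal12} C. Calauz\`enes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In \emph{NIPS}, 2012.
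\bibitem{Chapelle} O. Chapelle, D. Metzler, Y. Zhang, and P. Grinspan. Expected reciprocal rank for graded relevance. In \emph{CIKM}, 2009.
\bibitem{Dagan} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020.
\bibitem{DK} I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{Feldman08} V. Feldman. Evolvability from learning algorithms. In \emph{STOC}, 2008.
\bibitem{Feldman09} V. Feldman. Robustness of evolvability. In \emph{COLT}, 2009.
\bibitem{Feldman11} V. Feldman. Distribution-independent evolvability of linear threshold functions. In \emph{COLT}, 2011.
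\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.
\bibitem{KS} A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.
\bibitem{Newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{Novikoff} A. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{Oosterhuis} H. Oosterhuis. Computationally efficient optimization of Plackett-Luce ranking models for relevance and fairness. In \emph{SIGIR}, 2021.
\bibitem{NeuralNDCG} P. Pobrotyn and R. Bia{\l}obrzeski. NeuralNDCG: Direct optimisation of a ranking metric via differentiable relaxation of sorting. arXiv:2102.07831, 2021.
\bibitem{Qin} T. Qin, T.-Y. Liu, and H. Li. A general approximation framework for direct optimization of information retrieval measures. \emph{Information Retrieval}, 13, 2010.
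\bibitem{Ravikumar} P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In \emph{AISTATS}, 2011.
\bibitem{Taylor} M. Taylor, J. Guiver, S. Robertson, and T. Minka. SoftRank: Optimizing non-smooth rank metrics. In \emph{WSDM}, 2008.
\bibitem{SmoothI} T. Thonet, Y. G. Cinar, E. Gaussier, M. Li, and J.-M. Renders. SmoothI: Smooth rank indicators for differentiable IR metrics. arXiv:2105.00942, 2021.
\bibitem{Stoch} A. Ustimenko and L. Prokhorenkova. StochasticRank: Global optimization of scale-free discrete functions. In \emph{ICML}, 2020.
\bibitem{Valiant} L. Valiant. Evolvability. \emph{J. ACM}, 56(1), 2009.
\bibitem{Yilmaz} E. Yilmaz and S. Robertson. On the choice of effectiveness measures for learning to rank. \emph{Information Retrieval}, 13, 2010.
\end{thebibliography}

\end{document}
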